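# The Computational Cost of Personalized Dose Finding via Dimension Reduction under Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension reduction for personalized dosing assumes that the optimal dose depends on $p$ covariates through $d$ linear combinations, while the outcome may depend on all of them. We ask how many patients a polynomial-time method needs in order to use this assumption. We take standard Gaussian covariates, bounded outcomes, a fixed and known $d$, a fixed but unknown Lipschitz link, and dose-response slopes within a factor $1\pm\rho$ of those of a parabola. The answer is governed by a finite integer $k^*$, which we call the masking exponent. In a randomized trial of size $n\ge p^{\max(1,k^*/2)}$, up to logarithmic factors, a suitably tuned polynomial-time algorithm has regret $O\{(p/n)^{2/5}+n^{-2/(d+5)}\}$. This rate is minimax optimal when $\rho>0$. In observational studies, a product of nuisance errors is added. Below $p^{k^*/2}$, again up to logarithmic factors, no statistical query algorithm with polynomially many queries has vanishing worst-case regret, and low-degree tests fail as well. The exponent is at most two for monotone or single-peaked single-index rules. For every $\rho>0$, however, it exceeds any given bound on a set of links that is open and dense in the uniform norm.

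**Keywords:** Individualized Dose Rule; Dimension Reduction; Direct Learning; Minimax Regret; Statistical-Computational Gap.

## 1 Introduction

An individualized dose rule maps a patient's covariates to a continuous treatment. Such rules have been estimated by weighting the outcome (Chen et al., 2016; Kallus and Zhou, 2018), by maximizing a kernel estimate of the value (Zhu et al., 2020), and by modeling the dose-covariate interaction (Park et al., 2020). Nonparametric rules become hard to estimate as covariates are added, so some structure is needed.

Zhou, Zhu and Zeng (2021) proposed to put that structure on the decision alone. Their direct learning model states that the optimal dose is $g(B^TX)$ for a $p\times d$ matrix $B$. Their pseudo-direct model makes the stronger assumption that the whole outcome regression depends on $X$ through $B^TX$. Their theory treats $p$ as fixed, their estimator is computed by local search on a non-convex objective, and they name very large $p$ as an open difficulty. This leaves a basic question. When only the optimal dose is low-dimensional, can a feasible algorithm find its subspace, and from how many patients?

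For regression, the corresponding question goes back to Li (1991). Suppose that the covariates are Gaussian and the conditional law of the response depends on a fixed number of indices. The threshold for efficient estimation is then $p^{\max(1,k/2)}$ for an exponent $k$ determined by that law (Damian et al., 2024, 2025). These results do not cover direct learning, where the response need not follow an index model. Diakonikolas et al. (2025a,b) allow arbitrary departures from an index model, with $p^{O(m)}$ samples under a condition on moments of degree $m$. Their error bounds contain the size of the departure, which in our problem does not tend to zero.

In this paper, we answer the question for Gaussian covariates, Lipschitz links and dose-response curves whose slopes are comparable to those of a parabola. Patients who share an optimal dose may differ in their sensitivity to a wrong dose, and this heterogeneity can cancel the moments that would reveal $B$. We measure how far the cancellation can go by an integer $k^*$. Above $p^{\max(1,k^*/2)}$ observations from a trial, up to logarithmic factors, our algorithm needs no warm start and attains a regret that is minimax optimal whenever sensitivities may vary. Below $p^{k^*/2}$, we prove statistical query and low-degree lower bounds. We also show that arbitrarily small heterogeneity can raise the exponent from one to any level. This can happen even when a nearly optimal rule is available from about $p$ patients.

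Several ingredients come from earlier work. Growing a subspace from conditional moments is due to Diakonikolas et al. (2025a,b) and Damian et al. (2025), and the latter use an off-diagonal product of Hermite tensors to reach $p^{k/2}$. Our lower bound uses hidden directions (Diakonikolas et al., 2017), duality (Diakonikolas et al., 2021) and the correlation argument of Feldman et al. (2017). Mean-zero sign-matching polynomials appear in the study of Massart noise (Diakonikolas et al., 2022). Alternating between a fit and its gradient subspace follows Hristache et al. (2001) and Xia et al. (2002).

## 2 Proposed Method

### 2.1 Personalized Dose-finding

We observe $n$ independent copies of $(X,A,R)$. Here $X\in\mathbb R^p$, the dose $A\in[0,1]$ has conditional density $\pi(a\mid x)$, and $R$ is the reward. Let $Q(x,a)=E(R\mid X=x,A=a)$. Under consistency, ignorability and positivity, a rule $f:\mathbb R^p\to[0,1]$ has value $V_f=EQ\{X,f(X)\}$.

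We write $\|\cdot\|$ for the $L^2$ norm of a random variable or a function of $X$, and for the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$. The projection onto a subspace or column space $W$ is $\Pi_W$, and $\Pi_W^\perp=I-\Pi_W$.

### 2.2 Dimensionality-Reduced Dose Rules

A *link* is a Lipschitz function $g:\mathbb R^d\to[0,1]$ that is not constant along any direction. Our model is

$$f_{\rm opt}(x)=g(B^Tx),\qquad B^TB=I_d, \tag{2.1}$$

$$\partial_aQ(x,a)=\{1+\rho\,\xi(x,a)\}\{f_{\rm opt}(x)-a\},\qquad |\xi|\le1, \tag{2.2}$$

where $0\le\rho<1$. The sensitivity $\xi$ and the baseline $Q(x,0)$ may depend on all $p$ covariates and need only be measurable.

After rescaling $R$, condition (2.2) covers all curves that are stationary at $f_{\rm opt}(x)$ and have $-\partial_a^2Q$ between two positive constants. It also covers non-concave shapes such as $\exp\{-(f_{\rm opt}-a)^2\}$. Integrating (2.2) gives

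$$\tfrac{1-\rho}2\|f-f_{\rm opt}\|^2\le V_{f_{\rm opt}}-V_f\le\tfrac{1+\rho}2\|f-f_{\rm opt}\|^2. \tag{2.3}$$

### 2.3 The Masking Exponent

Let $X\sim N(0,I_p)$, and suppose that a subspace $W$ has been found. Given $\Pi_WX$, the index $B^TX$ is Gaussian with covariance $\Sigma=B^T\Pi_W^\perp B$. Since the outcome depends on directions outside $B$, the subspace $W$ may be oblique to $B$. We must therefore consider every $0\preceq\Sigma\preceq I_d$.

For such a matrix $\Sigma\ne0$ and for $w\in\mathbb R^d$, put

$$U\sim N(0,\Sigma),\qquad Y_w=g\{(I-\Sigma)^{1/2}w+U\}.$$

A *witness* at $\Sigma$ consists of a point $w$, a dose $a\in[0,1]$ and a polynomial $P$ such that $EP(U)=0$ and

$$E\{(Y_w-a)P(U)\}>\rho\,E|(Y_w-a)P(U)|. \tag{2.4}$$

This says that no choice of $\xi$ makes the slope at dose $a$ uncorrelated with $P(U)$. Let $k(\Sigma)$ be the smallest degree of a witness. The *masking exponent* is

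$$k^*(g,\rho)=\sup\{k(\Sigma):0\preceq\Sigma\preceq I_d,\ \Sigma\ne0\}.$$

It does not depend on $p$, $B$ or $\xi$.

### 2.4 The Slope Score

For $t\in[0,1]$ and $0<h\le1$, consider the window $[(1-h)t,(1-h)t+h]$, which contains $t$. Let $\kappa_{t,h}$ equal $-4/h^2$ on its left half, $4/h^2$ on its right half, and zero elsewhere. Given working models $\tilde\pi$ and $\tilde Q$, define

$$S_h(f)=\int\kappa_{f(X),h}(a)\tilde Q(X,a)\,da+\kappa_{f(X),h}(A)\frac{R-\tilde Q(X,A)}{\tilde\pi(A\mid X)}.$$

This is a finite-difference version of a doubly robust pseudo-outcome (Kennedy et al., 2017). In a trial, we take $\tilde\pi=\pi$ and $\tilde Q=0$. In general, let $\zeta$ be a known number with

$$\Big\|\sup_a\big|\{\pi(a\mid X)/\tilde\pi(a\mid X)-1\}\{Q(X,a)-\tilde Q(X,a)\}\big|\Big\|\le\zeta, \tag{2.5}$$

so that $\zeta=0$ in a trial. The target accuracy $\epsilon_n$ is defined by

$$\epsilon_n^2=(p/n)^{2/5}+n^{-2/(d+5)}+\zeta.$$

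## 3 Implementation and Algorithms

The method takes as inputs the dimension $d$, a degree $k$ and a tuning integer $J\ge6$. If $\epsilon_n>1/J$, it returns the constant rule $1/2$ and an arbitrary basis. Otherwise, it uses one third of the sample for each of a subspace search, a pilot fit and a refinement.

### 3.1 Subspace Search

Given $W$, choose orthonormal coordinates adapted to $W\oplus W^\perp$, and let $\varphi_\alpha$ be the orthonormal Hermite polynomials. For $F\in L^2$, let $F^W$ be its projection onto the polynomials of degree at most $J$ in the $W$ coordinates and at most $k$ in the others. With $\nabla_\perp=\Pi_W^\perp\nabla$, set

$$G(F)=E\{\nabla_\perp F^W(X)\,\nabla_\perp F^W(X)^T\}.$$

To estimate this matrix, define $H(x)$ with $p$ rows and one column for each $\alpha$ of degree at most $J$ in $W$ and at most $k-1$ in $W^\perp$. Its entries are

$$H_{i\alpha}(x)=(\alpha_i+1)^{1/2}\varphi_{\alpha+e_i}(x)$$

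for coordinates $i$ of $W^\perp$, and zero otherwise. Since $\partial_i\varphi_\alpha=\alpha_i^{1/2}\varphi_{\alpha-e_i}$, the matrix $T=E\{F(X)H(X)\}$ satisfies

$$G(F)=TT^T,\qquad \operatorname{tr}G(F)=\|T\|_F^2\le k\|F\|^2. \tag{3.1}$$

For a constant dose $a$, let $\hat T$ and $\hat T'$ be the averages of $S_{1/J}(a)H(X)$ over two independent batches, and symmetrize $\hat T\hat T'^T$. Form $\lceil8\log n\rceil$ independent copies of this matrix. Among the operator-norm balls centered at a copy, take the smallest that contains more than half of the copies, and call its center $\hat G_a$. This is the median device of Hsu and Sabato (2016).

**Algorithm 1.** Subspace search.

1. Initialize $W$ as any $d$-dimensional subspace. Split a third of the data into $2J\lceil8\log n\rceil$ equal batches.
2. Repeat $J$ times, with fresh batches:
   - Compute $\hat G_a$ for $a=0,1/J,\dots,1$.
   - Add to $W$ the eigenvectors of each $\hat G_a$ with eigenvalue at least $2/J$, keeping at most the leading $9kJ$ for each $a$.
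3. Return $W$.

The dimension of $W$ is bounded in terms of $d$, $k$ and $J$.

### 3.2 Direct Learning by Projected Ascent

Let $\mathcal T\subset L^2$ be a linear space with orthonormal basis $(u_\ell)$. An *update* of $f$, with bandwidth $h$ and a fresh batch of size $b$, is the function

$$\sum_\ell u_\ell(x)\,\frac1b\sum_{i=1}^b\{f(X_i)+S_{h,i}(f)\}u_\ell(X_i),$$

truncated to $[0,1]$.

We read a subspace from a rule as follows. For independent standard Gaussian vectors $Z_0,Z_1,Z_2$, define

$$\Gamma(f)=E\Big\{f\Big(\frac{Z_0+Z_1}{\sqrt2}\Big)f\Big(\frac{Z_0+Z_2}{\sqrt2}\Big)Z_1Z_2^T\Big\}.$$

Let $\hat\Gamma(f)$ be a Monte Carlo average over $np^2$ simulated triples, so that $E\|\hat\Gamma(f)-\Gamma(f)\|_F^2\le1/n$. Let $\hat B(f)$ consist of its $d$ leading left singular vectors.

We also need a grid. For real $z$ with $j=\lfloor z\rfloor\in[-N,N)$, let $[z]_N$ be $z$ rounded down to a multiple of $1/\lceil N/(1+j^2)\rceil$. For other $z$, put $[z]_N=0$. Applied coordinatewise on $\mathbb R^d$, this map takes at most $(6N)^d$ values and satisfies $\|Z-[Z]_N\|\le C_d/N$ for standard Gaussian $Z$.

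For a $p\times d$ matrix $\tilde B$ with orthonormal columns, let $\mathcal T(\tilde B,N)$ be the space of functions

$$u([\tilde B^Tx]_N)+v([\tilde B^Tx]_J)^T\Pi_{\tilde B}^\perp x,$$

where $u$ is real-valued and $v$ is $\mathbb R^p$-valued. The second term allows a first-order correction of $\tilde B$. The dimension is at most $(6N)^d+(6J)^dp$. An orthonormal basis consists of the normalized indicators of the $N$-cells, together with those of the $J$-cells multiplied by the coordinates orthogonal to $\tilde B$.

**Algorithm 2.** Direct learning by projected ascent.

1. Starting from the rule $1/2$, make $J$ updates with $h=1/J$ and $b=\lfloor n/(3J)\rfloor$. Use the space of polynomials of degree at most $J$ in $\Pi_Wx$. Call the result the pilot rule $f_0$.
2. Put $\theta=1-1/J$ and $h_t=\theta^t/J$. Let $t_*$ be the largest $t$ with $h_t\ge\epsilon_n$.
3. For $t=0,\dots,t_*$, update $f_t$ to $f_{t+1}$ with bandwidth $h_t$, space $\mathcal T\{\hat B(f_t),\lceil1/h_t\rceil\}$ and batch size $b_t=\lfloor n\theta^{t_*-t}/(3J)\rfloor$.
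4. Return $\hat f=f_{t_*+1}$ and $\hat B=\hat B(\hat f)$.

## 4 Theoretical Properties

Theorem 4.1 bounds the regret of the method, and Theorem 4.2 shows that its rate is optimal in a trial. Theorem 4.3 gives the computational lower bound. Theorems 4.4 and 4.5 describe the masking exponent. All proofs are in Section 6.

**Assumption 1.** $X\sim N(0,I_p)$, and (2.1) holds for a link $g$.

**Assumption 2.** Each $Q(x,\cdot)$ is absolutely continuous and satisfies (2.2).

**Assumption 3.** The working models are fixed functions satisfying (2.5). For some $M\ge2$, we have $|R|\le M$, $|\tilde Q|\le M$, $\tilde\pi\ge1/M$ and $\pi\le M\tilde\pi$.

Working models fitted on independent data are covered by conditioning on those data. Let $\mathcal G(g_0,\omega)$ be the nonparametric class of links $g$ for which $g-g_0$ has uniform norm and Lipschitz constant at most $\omega$. Running times are in real arithmetic, with cubic cost for spectral decompositions. Gaussian draws, Gaussian interval probabilities and evaluations of the score have unit cost.

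**Theorem 4.1.** *Let $g_0$ be a link and $k\ge k^*(g_0,\rho)$. There are $\omega>0$ and $J_0$, depending only on $(g_0,\rho,k)$, such that the following holds for every $J\ge J_0$, with a constant $C=C(g_0,\rho,k,M,J)$. Suppose that Assumptions 1–3 hold with $g\in\mathcal G(g_0,\omega)$, that $n\ge3$, and that*

$$n\ge Cp^{\max(1,k/2)}(\log n)^C. \tag{4.1}$$

*Then the method uses at most $Cn^5\log n$ operations, and*

$$E(V_{f_{\rm opt}}-V_{\hat f})+E\|\Pi_{\hat B}^\perp B\|_F^2\le C\big\{(p/n)^{2/5}+n^{-2/(d+5)}+\zeta\big\}.$$

The lower bounds already hold in the simplest design. A *binary trial* is a law satisfying Assumptions 1 and 2 in which $R\in\{-2,2\}$ and $A$ is uniform and independent of $X$. It satisfies Assumption 3 with $\zeta=0$.

**Theorem 4.2.** *Let $g_0$ be a link, $\rho>0$ and $\omega>0$. There is $c>0$ such that, for all $n\ge p\ge d$, every estimator satisfies*

$$\sup E(V_{f_{\rm opt}}-V_{\hat f})\ge c\big\{(p/n)^{2/5}+n^{-2/(d+5)}\big\},$$

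*where the supremum is over binary trials with $g\in\mathcal G(g_0,\omega)$.*

We next ask whether (4.1) is needed. A statistical query algorithm of sample size $n$ adaptively submits functions $\psi(X,A,R)\in[0,1]$. For each, an oracle returns $m=E\psi$ up to an adversarial error of at most $\max[1/n,\{m(1-m)/n\}^{1/2}]$ (Feldman et al., 2017).

A statistic has *degree* at most $D$ if it is a sum of square-integrable functions of at most $D$ observations each. This includes all polynomials of degree $D$ in the data. Failure of such statistics for $D\gg\log p$ is a standard form of evidence for hardness (Kunisky et al., 2019).

**Theorem 4.3.** *Let $g$ be a link and $1\le k\le k^*(g,\rho)$. There is $c>0$ such that, for all large $p$, there is a family of binary trials $\mathbb P_O$ with link $g$ and a common optimal value $V^*$ for which the following hold whenever $n\le(p/\log^2p)^{k/2}$.*

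*(a) Every statistical query algorithm of sample size $n$ that makes at most $\exp(c\log^2p)$ queries has expected regret at least $c$, for some $O$ and some valid oracle. This holds even if $g$ is known.*

*(b) There are a prior on $O$ and a law $\mathbb P_0$, under which every rule has value at most $V^*-c$, such that all statistics $\Psi$ of $n$ observations with degree at most $D=o(\log^2p)$ satisfy*

$$|E_OE_{\mathbb P_O}\Psi-E_{\mathbb P_0}\Psi|\le o(1)\,(\operatorname{var}_{\mathbb P_0}\Psi)^{1/2}.$$

**Remark 4.1.** A learner with vanishing regret would solve the testing problem in (b), because its value can be estimated on held-out data. For $k^*\ge3$, the obstacle is computational. Indeed, rules of the form (2.1) with a given Lipschitz bound have an $\eta$-net of size $\exp(C_\eta p)$. By Hoeffding's inequality, maximizing a smoothed, inverse-probability-weighted value over this net gives regret $O(\eta)$ from $O_\eta(p)$ trial patients.

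**Theorem 4.4.** *Let $g$ be a link and $0\le\rho<1$.*

*(a) The exponent $k^*(g,\rho)$ is finite.*

*(b) If $g$ is a monotone function of a polynomial of degree $r$, then $k^*(g,\rho)\le r$. For each $r$, some link attains this bound for all $\rho$.*

*(c) If $d=1$ and $g$ has at most $r$ monotone pieces, then $k^*(g,\rho)\le r$.*

*(d) If $d=1$, then $k^*(g,0)$ is the smallest $j\ge1$ with $E\{g(Z)\varphi_j(Z)\}\ne0$, where $Z\sim N(0,1)$.*

Thus every fixed link can be learned in polynomial time. Nearly linear sample size suffices for monotone or single-peaked single-index rules and for monotone functions of a quadratic, whatever the sensitivities in (2.2).

By (d), when $\rho=0$ and $d=1$, every link with $E\{Zg(Z)\}\ne0$ has exponent one. Hard links are then exceptional. Any positive $\rho$ reverses this.

**Theorem 4.5.** *Let $0<\rho<1$.*

*(a) For each $k\ge2$, the links with $k^*(g,\rho)\ge k$ contain a set that is open and dense among all links in the uniform norm. For links in this set, Theorem 4.3 holds at this $k$ with trials in which every $Q(x,\cdot)$ is a concave quadratic.*

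*(b) Let $k^*(g_0,\rho)=1$ and $\eta>0$. There are a uniform-norm neighborhood of $g_0$ and constants $J,C$ such that the pilot rule computed with $k=1$ has expected regret at most $\eta$. This holds under Assumptions 1–3 for every link in the neighborhood, provided that $\zeta=0$, $n\ge3$ and $n\ge Cp(\log n)^C$.*

**Remark 4.2.** The neighborhood in (b) contains links from (a). For these, regret $\eta$ costs about $p$ patients, while vanishing regret costs at least about $p^{k/2}$ in the sense of Theorem 4.3. The links constructed in (a) have small, rapid oscillations, and the constant $c$ is correspondingly small. There is no conflict with Theorem 4.1, whose neighborhoods are in the Lipschitz norm.

**Remark 4.3.** The same links separate the two models of Zhou et al. (2021). Take $d=1$, $\zeta=0$, and $g$ uniformly close to an increasing link $g_0$. Under the pseudo-direct model, $E\{S_h(a)X\}$ is a multiple of $B$. By Lemma 1 below, it is bounded away from zero for $a=g_0(0)$ and a small fixed $h$. A sample mean therefore recovers $B$ as soon as $n/p\to\infty$. Under the direct model, the exponent can be arbitrarily large, and the hard trials involve only one additional index.

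## 5 Discussion

Under our assumptions, reducing the dimension of the rule alone removes $p$ from the exponent of the regret, and a polynomial-time method achieves this. The price is a minimum sample size set by the shape of the link and the heterogeneity of the patients.

The results have several limitations. The covariate law is known and Gaussian. The constants, including $J_0$, come partly from compactness and are not explicit, and we have not studied numerical performance. Theorem 4.3 concerns two restricted models of computation, so it is not an unconditional statement about all polynomial-time algorithms. We also do not claim that Algorithm 1 can be run through statistical queries at the same sample size.

Unlike the method of Zhou et al. (2021), ours adjusts for the assignment mechanism. Under (2.1) and (2.2), a baseline term in a covariate that drives the assignment can tilt $E(R\mid B^TX,A)$ while leaving $f_{\rm opt}$ unchanged. We have not shown that the dependence on $\zeta$ is optimal.

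## 6 Supplementary Material: Proofs

Constants denoted by $C$ and $c$ may change between lines. They never depend on $n$, $p$, $B$ or $\xi$. We write $L$ for the Lipschitz constant of $g_0$.

### 6.1 The score and the update

**Lemma 1.** *For any rule $f$ and any bandwidth with $\zeta^{1/2}\le h\le1$,*

$$E\{S_h(f)\mid X\}=\{1+\rho\bar\xi(X)\}\{f_{\rm opt}(X)-f(X)\}+r(X),$$

*where $|\bar\xi|\le1$ and $\|r\|\le6h$. Moreover, $|S_h(f)|\le Ch^{-2}$ and $E\{S_h(f)^2\mid X\}\le Ch^{-3}$.*

*Proof.* With $\kappa=\kappa_{f(X),h}$, the conditional mean is

$$\int\kappa Q\,da+\int\kappa(\pi/\tilde\pi-1)(Q-\tilde Q)\,da.$$

Since $\int|\kappa|=4/h$, the second term has norm at most $4\zeta/h\le4h$. Next, $\kappa=-\psi'$ for the triangular density $\psi$ on the window. The first term is therefore $\int\psi(1+\rho\xi)(f_{\rm opt}-a)\,da$. Replacing $a$ by $f(X)$ in the last factor changes this by at most $2h$, and we take $\bar\xi=\int\psi\xi\,da$. The remaining bounds follow from Assumption 3 and $\int\kappa^2=16h^{-3}$. ∎

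The conditional mean of $f+S_h(f)$ is thus $f_{\rm opt}+\rho\bar\xi(f_{\rm opt}-f)+r$. Projection onto $\mathcal T$ is a contraction, and truncation cannot increase the distance to $f_{\rm opt}$. Hence an update $f^+$ satisfies

$$\|f^+-f_{\rm opt}\|\le\rho\|f-f_{\rm opt}\|+6h+\operatorname{dist}(f_{\rm opt},\mathcal T)+\nu, \tag{6.1}$$

where $\nu$ is the Euclidean norm of the sampling error in the coefficients. Conditionally on the past,

$$E\nu^2\le C\dim(\mathcal T)/(bh^3). \tag{6.2}$$

### 6.2 The subspace search

Put $F_a=E\{S_{1/J}(a)\mid X\}$. Lemma 1 gives $\|F_a\|\le3$, so $\operatorname{tr}G(F_a)\le9k$.

**Lemma 2.** *Under (4.1) with $C$ large enough, with probability at least $1-J(J+1)/n$, every round of Algorithm 1 has $\|\hat G_a-G(F_a)\|\le1/J$ for all grid doses $a$.*

*Proof.* Condition on $W$. Let $b\ge cn/\log n\ge p$ be the batch size, and let $\lesssim$ hide constants and powers of $\log n$. We use Theorem I of Tropp (2016): for independent centered $m_1\times m_2$ matrices $Y_i$ with sum $Y$,

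$$E\|Y\|^2\le C\log^2(m_1+m_2)\big\{\|EYY^T\|+\|EY^TY\|+E\max_i\|Y_i\|^2\big\}.$$

Since (3.1) holds for every $F$, duality gives $E\{u^TH(X)v\}^2\le k|u|^2|v|^2$. For a fixed matrix $\Theta$, it follows that

$$\|EH\Theta^T\Theta H^T\|\le k\|\Theta\|_F^2,\quad \|E\Theta H^TH\Theta^T\|\le kp\|\Theta\|^2,\quad E\|H\Theta^T\|_F^2\le kp\|\Theta\|_F^2.$$

The entries of $H\Theta^T$ are polynomials of degree at most $J+k$. Gaussian hypercontractivity, at a moment of order $\log n$, gives $E\max_{i\le b}\|H(X_i)\Theta^T\|_F^2\lesssim p\|\Theta\|_F^2$. As the score is bounded and $b\ge p$, we obtain, for $\Theta$ with polynomially many rows,

$$E\|(\hat T-T)\Theta^T\|^2\lesssim(\|\Theta\|_F^2+p\|\Theta\|^2)/b. \tag{6.3}$$

The matrix $H$ has at most $Cp^{k-1}$ columns. Taking $\Theta=I$ gives $E\|\hat T'\|^2\lesssim1+p^{k-1}/b$, and summing variances gives $E\|\hat T'\|_F^2\lesssim1+p^k/b$. Now write

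$$\hat T\hat T'^T-TT^T=(\hat T-T)\hat T'^T+T(\hat T'-T)^T,$$

and apply (6.3) with $\Theta=\hat T'$ and with $\Theta=T$. This yields

$$E\|\hat T\hat T'^T-G(F_a)\|^2\lesssim p/b+p^k/b^2.$$

By (4.1), each copy is within $1/(3J)$ of $G(F_a)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the copies are this close with probability at least $1-1/n$. The selected ball then has radius at most $2/(3J)$ and contains one of them. A union bound over rounds and doses finishes the proof. ∎

The next lemma converts witnesses into signal. Its constants do not depend on $\dim W$, which is what allows the search to end after a bounded number of rounds.

**Lemma 3.** *Let $k\ge k^*(g_0,\rho)$ and $\delta>0$. There are $\omega_1,\tau>0$ and $J_1$, depending only on $(g_0,\rho,k,\delta)$, with the following property. If $\dim W\ge d$ and $\operatorname{tr}(B^T\Pi_W^\perp B)\ge\delta$, then there is a dose $a$ such that*

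$$\operatorname{tr}\{B^TG(F)B\}\ge\tau$$

*whenever $J\ge J_1$ and $\|F-(1+\rho\bar\xi)\{g_0(B^T\cdot)-a\}\|\le3\omega_1$ for some function with $|\bar\xi|\le1$.*

*Proof.* The set $\{0\preceq\Sigma\preceq I:\operatorname{tr}\Sigma\ge\delta\}$ is compact. It therefore suffices to find constants that work when $\Sigma=B^T\Pi_W^\perp B$ lies near a given point $\Sigma_0$ of this set.

Take a witness $(w_0,a,P)$ for $g_0$ at $\Sigma_0$ of degree at most $k$. For $U\sim N(0,\Sigma)$, put $P_\Sigma=P-EP(U)$. With $P_\Sigma$ in place of $P$, the difference between the two sides of (2.4) is continuous in $(\Sigma,w)$. It is thus at least some $\gamma>0$ for $\Sigma$ near $\Sigma_0$ and $w$ in a ball $\mathcal O$. Let $q$ be the standard Gaussian measure of $\mathcal O$. Let $K_0$ bound $\|P_\Sigma(U)\|$ and $\|\nabla P(U)\|$ over all $0\preceq\Sigma\preceq I$.

By polar decomposition, $\Pi_WB=B_1(I-\Sigma)^{1/2}$, where $B_1$ has $d$ orthonormal columns in $W$. Hence

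$$B^TX=(I-\Sigma)^{1/2}\Xi+U,$$

where $\Xi=B_1^TX\sim N(0,I_d)$ and $U=B^T\Pi_W^\perp X\sim N(0,\Sigma)$ are independent. For every $|\bar\xi|\le1$,

$$E\big[(1+\rho\bar\xi)\{g_0(B^TX)-a\}1_{\mathcal O}(\Xi)P_\Sigma(U)\big]\ge q\gamma.$$

Put $\omega_1=\min\{1,q\gamma/(16K_0)\}$, and choose a polynomial $\phi$ with $\|\phi(\Xi)-1_{\mathcal O}(\Xi)\|\le\omega_1$. Since $\|F\|\le5$,

$$E\{F\phi(\Xi)P_\Sigma(U)\}\ge q\gamma-8\omega_1K_0\ge q\gamma/2.$$

For $J\ge J_1=\deg\phi$, we may replace $F$ by $F^W$ on the left.

The Gaussian covariance identity states that

$$\operatorname{cov}\{u(Z),v(Z)\}=\int_0^1E\{\nabla u(Z)^T\nabla v(Z_t)\}\,dt,$$

where $Z_t=tZ+(1-t^2)^{1/2}Z'$ and $Z'$ is an independent copy of the standard Gaussian vector $Z$. Applying it conditionally on $\Pi_WX$ gives

$$\frac{q\gamma}2\le\int_0^1E\big[\phi(\Xi)\{B^T\nabla_\perp F^W(X)\}^T\nabla P(U_t)\big]dt\le2K_0\big[\operatorname{tr}\{B^TG(F)B\}\big]^{1/2}.$$

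Here each $U_t\sim N(0,\Sigma)$ is independent of $\Xi$, and $\|\phi(\Xi)\|\le2$. Take $\tau=\{q\gamma/(4K_0)\}^2$. ∎

We now combine the two lemmas. Suppose that $\|g-g_0\|_\infty\le\omega\le\omega_1$ and $J\ge\max(J_1,8/\omega_1,6d/\tau)$, and work on the event of Lemma 2. Consider a round that starts with $\operatorname{tr}(B^T\Pi_W^\perp B)\ge\delta$.

Let $a'$ be the grid dose nearest to the dose in Lemma 3. By Lemma 1, $F_{a'}$ meets the condition of Lemma 3, because the error is at most $2\omega+8/J\le3\omega_1$. Since $\operatorname{tr}G(F_{a'})\le9k$, at most $9kJ$ eigenvalues of $\hat G_{a'}$ reach $2/J$. Their whole eigenspace $\mathcal E\subset W^\perp$ is therefore added to $W$, and

$$G(F_{a'})\preceq(9k+1)\Pi_{\mathcal E}+(3/J)I.$$

It follows that $\operatorname{tr}(B^T\Pi_{\mathcal E}B)\ge\tau/(18k+2)$. The quantity $\operatorname{tr}(B^T\Pi_W^\perp B)$, which starts at $d$ or less and never increases, drops by at least this amount. If $J>(18k+2)d/\tau$, the returned subspace has $\operatorname{tr}(B^T\Pi_W^\perp B)<\delta$.

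In that case $f_{\rm opt}$ is within $\omega+L\delta^{1/2}$ of $g_0(B^T\Pi_Wx)$. This function is $L$-Lipschitz, so it is within $LJ^{-1/2}$ of its Hermite truncation at degree $J$. Iterating (6.1) gives

$$\|f_0-f_{\rm opt}\|\le\rho^J+\frac{6/J+\omega+L\delta^{1/2}+LJ^{-1/2}}{1-\rho}+\nu_{\rm pil},\qquad E\nu_{\rm pil}^2\le\frac Cn. \tag{6.4}$$

### 6.3 Proof of Theorem 4.1

**Lemma 4.** *The $d\times d$ matrix $\Gamma(g_0)$ has smallest eigenvalue $\lambda_0>0$. Every Lipschitz $g:\mathbb R^d\to[0,1]$ with $\|g-g_0\|_\infty\le\lambda_0/4$ is a link. For such $g$, any rule $f$ and any matrix $\hat\Gamma$ with $d$ leading left singular vectors $\tilde B$,*

$$\|\Pi_{\tilde B}^\perp B\|_F\le K\big\{\|f-g(B^T\cdot)\|+\|\hat\Gamma-\Gamma(f)\|_F\big\},\qquad K=8d^{1/2}/\lambda_0.$$

*Proof.* We have $\Gamma(f)=E\{v_f(Z_0)v_f(Z_0)^T\}$, where $v_f(z)=E[f\{(z+Z_1)/\sqrt2\}Z_1]$. Bessel's inequality gives $\|v_f\|\le\|f\|$. By linearity of $v_f$, any two rules satisfy $\|\Gamma(f)-\Gamma(f')\|_F\le2\|f-f'\|$.

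By Stein's identity, $u^Tv_g$ is a rescaled Gaussian convolution of the directional derivative $\partial_ug$. Gaussian convolution is injective on bounded functions. Hence $\Gamma(g)$ is positive definite exactly when $g$ is a link. This gives $\lambda_0>0$, and $\Gamma(g)\succeq(\lambda_0/2)I$ for the stated $g$.

Finally, $\Gamma\{g(B^T\cdot)\}=B\Gamma(g)B^T$ has rank $d$. Put $\Delta=\hat\Gamma-B\Gamma(g)B^T$. Then $\|\Pi_{\tilde B}^\perp\hat\Gamma\|\le\|\Delta\|$, so $\|\Pi_{\tilde B}^\perp B\Gamma(g)\|\le2\|\Delta\|$. The claim follows from $\|\Delta\|\le2\|f-g(B^T\cdot)\|+\|\hat\Gamma-\Gamma(f)\|_F$. ∎

**Lemma 5.** *For each $\eta>0$, there are $\delta_0,\omega_2>0$ and $J_2$ such that*

$$\operatorname{dist}\{f_{\rm opt},\mathcal T(\tilde B,N)\}\le C_1/N+\eta\|\Pi_{\tilde B}^\perp B\|_F$$

*whenever $g\in\mathcal G(g_0,\omega_2)$, $\|\Pi_{\tilde B}^\perp B\|_F\le\delta_0$ and $J\ge J_2$. The constant $C_1$ depends only on $d$ and $L$.*

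*Proof.* Put $s=\|\Pi_{\tilde B}^\perp B\|_F$, $Z=\tilde B^TX$, $\Lambda=B^T\tilde B$ and $U=B^T\Pi_{\tilde B}^\perp X$. Then $U$ is independent of $Z$, with $E|U|^2=s^2$ and $E|U|^4\le3s^4$.

If $s^2\le1/2$ and $0\le t\le1$, the covariance of $\Lambda Z+tU$ lies between $I/2$ and $I$. Its density is thus at most $2^{d/2}$ times the standard Gaussian density. In particular, almost surely,

$$f_{\rm opt}(X)=g(\Lambda Z)+\int_0^1\nabla g(\Lambda Z+tU)^TU\,dt.$$

Choose a Lipschitz vector field $\chi$ within $\omega_2\le1$ of $\nabla g_0$ in Gaussian $L^4$. It is then within $2\omega_2$ of $\nabla g$. The function $g(\Lambda[Z]_N)+\chi(\Lambda[Z]_J)^TU$ belongs to $\mathcal T(\tilde B,N)$. By Hölder's inequality, its distance to $f_{\rm opt}$ is at most

$$C_d\big\{(L+1)/N+\omega_2s+\operatorname{Lip}(\chi)(s^2+s/J)\big\}.$$

Choose $\omega_2$ first, then $\chi$, and then $\delta_0$ and $J_2$. ∎

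*Proof of Theorem 4.1.* The bound is trivial if $\epsilon_n>1/J$. Otherwise, every bandwidth is at least $\epsilon_n\ge\zeta^{1/2}$, so Lemma 1 applies.

*Choice of constants.* Apply Lemma 5 with $\eta=(1-\rho)/(2K)$. Put

$$\bar\rho=(1+\rho)/2,\qquad C_2=6+C_1,\qquad e_*=\delta_0/(4K).$$

Choose $\delta$ with $L\delta^{1/2}\le(1-\rho)e_*/4$ and apply Lemma 3. Let $\omega=\min\{\omega_1,\omega_2,\lambda_0/4,(1-\rho)e_*/4\}$. Take $J_0$ so large that every $J\ge J_0$ meets the requirements of Section 6.2 and Lemma 5, makes the non-random part of (6.4) at most $e_*$, and satisfies

$$C_2/\{J(1-\bar\rho)\}\le e_*,\qquad\theta\ge(1+\bar\rho)/2.$$

*Sampling errors.* Let $\nu_t$ be the error in (6.1) at step $t$, and put $\nu_t'=\|\hat\Gamma(f_t)-\Gamma(f_t)\|_F$. Since $\theta^{t_*}\ge J\epsilon_n\ge Jn^{-1/5}$, we have $t_*\le C\log n$ and $b_t\ge cn\theta^{t_*-t}$. Also $h_t\ge\epsilon_n\theta^{t-t_*}$. By (6.2),

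$$E\nu_t^2\le\frac{C(h_t^{-d}+p)}{b_th_t^3}\le\frac{C(\epsilon_n^{-d}+p)}{n\epsilon_n^3}\theta^{2(t_*-t)}\le C\epsilon_n^2\theta^{2(t_*-t)}.$$

By Minkowski's inequality, the total error $\mathcal N=\nu_{\rm pil}+\sum_{t\le t_*}(\nu_t+\nu_t')$ satisfies $E\mathcal N^2\le C\epsilon_n^2$.

*Contraction.* Put $e_t=\|f_t-f_{\rm opt}\|$. Whenever $e_t+\nu_t'\le4e_*$, Lemmas 4 and 5 and (6.1) give

$$e_{t+1}\le\bar\rho e_t+C_2h_t+\nu_t+\nu_t'.$$

Work on the event of Lemma 2 intersected with $\{\mathcal N\le e_*\}$. Its complement has probability at most $C\epsilon_n^2$. Starting from (6.4), induction gives

$$e_t\le\bar\rho^{\,t}e_*+C_2\sum_{s<t}\bar\rho^{\,t-1-s}h_s+\nu_{\rm pil}+\sum_{s<t}(\nu_s+\nu_s')\le3e_*,$$

so the condition $e_t+\nu_t'\le4e_*$ holds at every step.

The first two terms are at most $C\theta^t$, and $\theta^{t_*+1}<J\epsilon_n$. Thus $e_{t_*+1}\le C\epsilon_n+\mathcal N$ on this event, while $e_{t_*+1}\le1$ always. It follows that $Ee_{t_*+1}^2\le C\epsilon_n^2$. The two error bounds now follow from (2.3) and Lemma 4.

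Finally, (4.1) implies $p\le n$ and $p^k\le n^2$. The Monte Carlo steps cost $O(np^4\log n)$, and all other steps cost $O(n^3\log^2n)$. ∎

### 6.4 Proof of Theorem 4.2

Choose a smooth, compactly supported function $\chi$ with $\chi'(0)=1$, $|\chi(s)|\le|s|$ and $|\chi''|\le\rho$. One can take $s$ times a sufficiently dilated cutoff function.

Let $f_\circ(x)=g_0(x_1,\dots,x_d)$. For a rule $f$, put $\Delta=f-f_\circ$ and

$$Q_f(x,a)=-(a-f_\circ)^2/2+\Delta^2\chi\{(a-f)/\Delta\},$$

where the last term is zero if $\Delta=0$. Then

$$\partial_aQ_f=(f-a)+\Delta\big[\chi'\{(a-f)/\Delta\}-1\big].$$

The last term is at most $\rho|f-a|$ in absolute value, so (2.2) holds with $f_{\rm opt}=f$. Also $|Q_f|\le3/2$ and $\int(Q_f-Q_{f_\circ})^2da\le C|\Delta|^5$. With $R\in\{-2,2\}$, the Kullback–Leibler divergence between the two $n$-sample laws is at most $CnE|\Delta|^5$.

By Fano's inequality and (2.3), the minimax regret is at least $c\epsilon^2$ if there are $m\ge4$ admissible rules with pairwise distances at least $c\epsilon$, with $E|\Delta|^5\le C\epsilon^5$, and with $n\epsilon^5$ at most a small multiple of $\log m$. We give two such families.

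For the first, take a cube on which $g_0$ is bounded away from $0$ and $1$, and divide it into $N^d$ subcubes. Add tent functions of height $\epsilon=c_1/N$ on subsets of these subcubes. For small $c_1$, the results lie in $\mathcal G(g_0,\omega)$, using Lemma 4. The Varshamov–Gilbert lemma gives a separated family with $\log m\ge cN^d$. Taking $N\asymp n^{1/(d+5)}$ and $c_1$ small yields the term $n^{-2/(d+5)}$.

This term dominates if $p$ is bounded, so let $p$ be large. Choose $\exp(cp)$ unit vectors $v$ orthogonal to the first $d$ coordinates, with $|v^Tv'|\le1/2$. Let $B_v$ have columns $(1-\epsilon^2)^{1/2}e_1+\epsilon v,e_2,\dots,e_d$, and put $f_v=g_0(B_v^T\cdot)$. Then $E|f_v-f_\circ|^5\le C\epsilon^5$ and $\|\Pi_{B_{v'}}^\perp B_v\|_F\ge\epsilon/2$. Lemma 4 with $\hat\Gamma=\Gamma(f_{v'})$ gives $\|f_v-f_{v'}\|\ge\epsilon/(2K)$. Take $\epsilon$ to be a small multiple of $(p/n)^{1/5}$. ∎

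### 6.5 Proof of Theorem 4.3

We first record a fact about any link and any $\Sigma\ne0$:

$$\operatorname{var}(Y_w)>0\ \text{ on a nonempty open set of } w. \tag{6.5}$$

Otherwise, by continuity, $g(\mu+u)=g(\mu)$ for all $\mu$ in the range of $I-\Sigma$ and all $u$ in the range of $\Sigma$. These ranges together span $\mathbb R^d$, so $g$ would be constant along the range of $\Sigma$.

*The mask.* Choose $\Sigma$ with $k(\Sigma)\ge k$. Write $\Sigma=\Lambda\Lambda^T$, where $\Lambda$ is $d\times r$ of rank $r$, and put $y(w,z)=g\{(I-\Sigma)^{1/2}w+\Lambda z\}$. Give $(w,z,a)$ the law $N(0,I_d)\otimes N(0,I_r)\otimes{\rm Unif}[0,1]$. Consider the subspace of $L^1$ formed by

$$F=\{y(w,z)-a\}\sum_{1\le|\alpha|<k}c_\alpha(w,a)\varphi_\alpha(z),$$

with bounded measurable $c_\alpha$.

There is no witness of degree less than $k$. Applying this to $P$ and $-P$ for each $(w,a)$ gives $|EF|\le\rho E|F|$ on the subspace. By the Hahn–Banach theorem, there is a measurable $\xi(w,z,a)$ with $|\xi|\le1$ and $E\{(1+\rho\xi)F\}=0$ for all such $F$. Define

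$$q(w,z,a)=\int_{1/2}^a\{1+\rho\xi(w,z,t)\}\{y(w,z)-t\}\,dt,\qquad\bar q(w,a)=E_zq(w,z,a).$$

Then $|q|\le1$. For almost every $(w,a)$, the Hermite expansion of $q-\bar q$ in $z$ has no terms of degree less than $k$.

*The trials.* Split $X=(X_0,X_1)\in\mathbb R^d\times\mathbb R^{p-d}$. For a $(p-d)\times r$ matrix $O$ with orthonormal columns, let $\mathbb P_O$ have uniform dose and $R\in\{-2,2\}$ with conditional mean $q_O=q(X_0,O^TX_1,A)$. This is a binary trial with link $g$ and

$$B^TX=(I-\Sigma)^{1/2}X_0+\Lambda O^TX_1.$$

Its optimal value does not depend on $O$. Define $\mathbb P_0$ in the same way, with mean $\bar q(X_0,A)$.

Put $\ell_O=d\mathbb P_O/d\mathbb P_0-1$. In $L^2(\mathbb P_0)$,

$$|\langle\ell_O,\ell_{O'}\rangle|=\left|E\frac{(q_O-\bar q)(q_{O'}-\bar q)}{4-\bar q^2}\right|\le\|O^TO'\|^k. \tag{6.6}$$

The inequality follows by conditioning on $(X_0,A)$. Hermite components of different degrees are orthogonal, and those of degree $j$ in $O^TX_1$ and $O'^TX_1$ are paired through $(O^TO')^{\otimes j}$.

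Let $f_O$ be the optimal rule and $\sigma^2=E\operatorname{var}(f_O\mid X_0)$. This number is positive by (6.5) and does not depend on $p$ or $O$. The same Hermite argument gives

$$\|f_O-f_{O'}\|^2\ge2\sigma^2(1-\|O^TO'\|). \tag{6.7}$$

For independent uniform $O$ and $O'$, each entry of $O^TO'$ is distributed as a coordinate of a uniform unit vector. For $p\ge2d$, this gives

$${\rm pr}(\|O^TO'\|>\beta)\le2d^2\exp\{-p\beta^2/(4d^2)\}. \tag{6.8}$$

*Part (a).* Put $\beta=p^{-1/2}(\log p)/4$, so that $n\beta^k\le1/4$. By (6.8), there is a set of at least $\exp(c'\log^2p)$ matrices with $\|O^TO'\|\le\beta$ for all distinct pairs.

Let the oracle answer $m_0=E_{\mathbb P_0}\psi$ whenever this is valid, and the true mean otherwise. If $m_0$ is invalid under $\mathbb P_O$, whose mean is $m$, then

$$\operatorname{var}_{\mathbb P_0}\psi\le m_0(1-m_0)\le m(1-m)+|m-m_0|<2n(m-m_0)^2.$$

The standardized query $u$ then has $\langle u,\ell_O\rangle^2\ge1/(2n)$. Suppose that this happens for $s$ members of the set. Bounding the largest eigenvalue of their Gram matrix by (6.6) gives $s/(2n)\le1+s\beta^k$, so $s\le4n$.

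Fix the internal randomness of an algorithm that makes at most $\exp(c'\log^2p/2)$ queries. For all but a fraction $o(1)$ of the set, it receives the $\mathbb P_0$ answers throughout and returns the same rule. By (6.7), that rule is at distance less than $\sigma/2$ from at most one $f_O$. Averaging over $O$ and the randomness, (2.3) gives regret at least $\{1-o(1)\}(1-\rho)\sigma^2/8$.

*Part (b).* The best value under $\mathbb P_0$ is $E\max_a\bar q(X_0,a)$. This is also the best value under $\mathbb P_O$ among rules that depend only on $X_0$. By (2.3), it is at most $V^*-(1-\rho)\sigma^2/2$.

Take the uniform prior, and expand the likelihood ratio $\prod_{i\le n}(1+\ell_{O,i})$ over subsets of the observations. Terms for different subsets are orthogonal, and terms involving more than $D$ observations are orthogonal to $\Psi$. By Cauchy–Schwarz,

$$|E_OE_{\mathbb P_O}\Psi-E_{\mathbb P_0}\Psi|^2\le\operatorname{var}_{\mathbb P_0}(\Psi)\sum_{t=1}^D\binom ntE\langle\ell_O,\ell_{O'}\rangle^t.$$

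Integrating (6.8) gives $E\|O^TO'\|^{kt}\le(Ckt/p)^{kt/2}$. By (6.6), the sum is at most $\sum_{t\ge1}(CkD/\log^2p)^{kt/2}=o(1)$. ∎

### 6.6 Proof of Theorem 4.4

*(a)* Fix $\Sigma\ne0$, take $w$ from (6.5), and let $a=EY_w$. With $Y_w-a$ in place of $P(U)$, the two sides of (2.4) differ by $(1-\rho)\operatorname{var}Y_w>0$. Approximation in $L^2$ by mean-zero polynomials gives a witness. After recentering, it remains a witness at nearby matrices. So $k(\cdot)$ is locally bounded away from the zero matrix.

It remains to rule out a sequence $\Sigma_j\to0$ with $k(\Sigma_j)\to\infty$. Along a subsequence, $\Sigma_j/\operatorname{tr}\Sigma_j\to S\ne0$. Since $g$ is a link, it is differentiable at some point $\mu$ whose gradient $v$ has $v^TSv>0$. Take $w=(I-\Sigma_j)^{-1/2}\mu$, $a=g(\mu)$ and $P(u)=v^Tu$. By dominated convergence, the difference in (2.4), divided by $\operatorname{tr}\Sigma_j$, tends to $(1-\rho)v^TSv>0$. Thus $k(\Sigma_j)=1$ eventually, a contradiction.

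*(b)* Write $g=\psi\circ P_0$, changing the sign of $P_0$ if needed so that $\psi$ is nondecreasing. Take $w$ from (6.5). Put $\mu=(I-\Sigma)^{1/2}w$, $m=EP_0(\mu+U)$, $a=\psi(m)$ and $P=P_0(\mu+\cdot)-m$. Then $(Y_w-a)P(U)$ is nonnegative and not almost surely zero, so (2.4) holds.

For equality, take $d=1$ and let $P_0$ minimize $E\log\cosh P_0(Z)$ among monic polynomials of degree $r$. A minimizer exists by coercivity. The first-order conditions make $\tanh P_0$ orthogonal to all polynomials of smaller degree. The link $(1+\tanh P_0)/2$ therefore has no witness of degree less than $r$ at $\Sigma=1$.

*(c)* Fix $\Sigma\in(0,1]$ and take $w=0$. Let $\mathcal K_a$ be the set of polynomials of degree at most $r$ with $\|P(U)\|=1$ and $(g-a)P\ge0$ everywhere. It is nonempty because $g-a$ changes sign at most $r$ times. Also $1\in\mathcal K_0$ and $-1\in\mathcal K_1$.

The doses for which $\mathcal K_a$ has an element of nonnegative mean form a nonempty closed set. So do those for which it has an element of nonpositive mean. These two sets cover $[0,1]$, so they meet at some $a$.

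A convex combination $P$ of the two elements has mean zero and satisfies $(g-a)P\ge0$. It is nonzero, since otherwise both elements would vanish on the nonempty open set $\{g\ne a\}$. Thus $P$ gives a witness.

*(d)* For $\Sigma<1$, the function $w\mapsto E(Y_wU)$ is a rescaled Gaussian convolution of $g'$. It is not identically zero, so $k(\Sigma)=1$. For $\Sigma=1$, condition (2.4) reads $E\{g(Z)P(Z)\}>0$, which gives the claim. ∎

### 6.7 Proof of Theorem 4.5

*(a)* Given a link $g_0$ and a small $\epsilon>0$, put

$$\tilde g=\epsilon+(1-2\epsilon)g_0,\qquad g_N(z)=\tilde g(z)+\epsilon\sin(Nz_1).$$

Then $g_N$ takes values in $[0,1]$ and is within $2\epsilon$ of $g_0$. It is a link by Lemma 4.

Let $Z\sim N(0,1)$. Choose $c_k\in(0,1]$ such that $E|P(Z)|\ge c_k\|P(Z)\|$ for all polynomials of degree less than $k$. Put

$$s=\rho\epsilon c_k/\{8(L+1)\},\qquad\Sigma=s^2e_1e_1^T.$$

Consider any link $g$ with $\|g-g_N\|_\infty<s$, any $\mu\in\mathbb R^d$, and $Y=g(\mu+sZe_1)$. We claim that for $N$ large, not depending on $g$ or $\mu$,

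$$|E(YP-P_1)|\le\rho E|YP-P_1| \tag{6.9}$$

for all mean-zero polynomials $P(Z)$ and $P_1(Z)$ of degree less than $k$.

The case $P=0$ is trivial, so let $\|P\|=1$. Write

$$Y=\tilde g(\mu)+\epsilon\varsigma+r,\qquad\varsigma=\sin(N\mu_1+NsZ),\qquad\|r\|\le(L+1)s=\rho\epsilon c_k/8.$$

Then $YP-P_1=\epsilon(\varsigma P-P_2)+rP$ for a mean-zero polynomial $P_2$ of degree less than $k$. If $E|P_2|\ge2$, then $E|\varsigma P-P_2|\ge1$. Otherwise,

$$E|\varsigma P-P_2|\ge E(\varsigma^2|P|)-E\{\varsigma\operatorname{sgn}(P)P_2\}\ge c_k/2-o(1)$$

as $N\to\infty$. Here we use the Riemann–Lebesgue lemma. It holds uniformly in the phase and over compact subsets of $L^1$, and the functions $P$, $|P|$ and $\operatorname{sgn}(P)P_2$ lie in such subsets. Likewise $E(\varsigma P)=o(1)$.

The left side of (6.9) is therefore at most $\rho\epsilon c_k/8+o(1)$, while the right side is at least $3\rho\epsilon c_k/8-o(1)$. This proves the claim.

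Taking $P_1=aP$ shows that $k(\Sigma)\ge k$ throughout the open ball of radius $s$ around $g_N$. The union of these balls over $g_0$ and $\epsilon$ is open and dense.

For the last assertion, use the notation of Section 6.5 and apply the Hahn–Banach theorem in $L^1(w,z)$ to the functions

$$\sum_{1\le j<k}\{c_j(w)y(w,z)-c_j'(w)\}\varphi_j(z).$$

Inequality (6.9) supplies the required bound. We obtain a mask $\xi(w,z)$ that is free of $a$, and for which both $1+\rho\xi$ and $(1+\rho\xi)y$ are orthogonal to $\varphi_1,\dots,\varphi_{k-1}$ given $w$. The resulting $q$ is a concave quadratic in $a$, and the rest of Section 6.5 is unchanged.

*(b)* The derivation of (6.4) uses only $\|g-g_0\|_\infty\le\omega$. Choose $\delta$, then $\omega$, then $J$, so that its non-random part is at most $\eta^{1/2}/2$. For $C$ large, the sample size condition gives $\epsilon_n\le1/J$ and permits the use of Lemma 2. By (2.3), the expected regret is then at most $\eta/2+O(1/n)\le\eta$. ∎
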